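\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-1}

\usepackage{amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{remark}
\newtheorem{theorem}{\indent \emph{\textbf{Theorem}}}

\begin{document}

\title{Elementary state preparation for pure-state-based quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pure-state-based tomography is the key subroutine of a quantum algorithm of Yu, Gao, Wang and Wen for association rules mining. It rests on their theorem that $\mathcal{O}(\kappa^3/\epsilon^3)$ copies of a density matrix with eigenvalues at least $1/\kappa$ can be converted, up to error $\epsilon$, into the pure state whose amplitudes are proportional to its entries. In this paper, we prove the theorem by computing the mean and variance of one random unit vector. The proof uses no density matrix exponentiation, phase estimation, amplitude amplification or block encoding. As a separate complement, we give a short coherent algorithm that takes $\mathcal{O}(d^2/\epsilon^2)$ copies in dimension $d\leq\kappa$.
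\end{abstract}

\maketitle

\emph{Introduction.---}Many quantum algorithms keep their data in the amplitudes of a quantum state. The best known example is the algorithm for linear equations \cite{HHL}, which applies a function of a matrix to a state through phase estimation. Density matrix exponentiation \cite{QPCA} extends this technique to a matrix that is available only as copies of an unknown state $\rho$. Yu, Gao, Wang and Wen \cite{YGWW} combined the two with amplitude amplification \cite{AA} to move the entries of $\rho$ into the amplitudes of a pure state. This is the main theorem of their paper, and they use the construction to mine frequent 2-itemsets.

Later work offers a second route. A block encoding of $\rho$ can be simulated from copies \cite{GP,WZ}, applied to half of a maximally entangled state, and amplified (for the last two steps, see Corollaries 5 and 6 of \cite{AM}). This is quick to describe, but the simulation relies on density matrix exponentiation and singular value transformation. An exact and much easier block encoding exists if one can run a circuit purifying $\rho$ both forwards and backwards \cite{LC}, which copies alone do not allow.

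In this letter, we prove the theorem with none of these tools. The starting point is that its hypothesis forces $\kappa$ to be at least the dimension $d$, so the theorem allows $d^3/\epsilon^3$ copies. That is enough to measure the copies one at a time, average the outcomes, and prepare the average.

The ingredients are standard. The closest earlier result is Proposition 3.25 of Flammia and O'Donnell \cite{FO}, which estimates $\rho$ from $n$ copies with mean squared Frobenius error $\mathcal{O}(d^2/n)$ by splitting the complete graph into matchings. We use a variant, based on the one-qubit interferometer of \cite{Ekert}, in which a single formula covers all entries and all dimensions. The preparation circuit is that of \cite{KM,GR}. Both are derived in full below. Our contribution is the observation that these suffice for the theorem, which we have not seen made before, and the resulting short proof.

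\emph{Review of the problem.---}Let $\rho=\sum_{a,b}\rho_{ab}|a\rangle\langle b|$ be an unknown state of dimension $d\geq2$, with indices in $\mathbb{Z}_d$. The target is
\begin{equation}
|\psi_\rho\rangle=\frac{1}{B}\sum_{a,b}\rho_{ab}|a\rangle|b\rangle,\qquad B^2=\sum_{a,b}|\rho_{ab}|^2 .
\end{equation}
Since the diagonal entries sum to $1$, we have $B^2\geq 1/d$.

Time counts one- and two-qubit gates, measurements and classical operations. Drawing a random element of $\mathbb{Z}_d$, subtracting modulo $d$, and incrementing one of $\mathcal{O}(d^2)$ counters each take (amortized) time $\mathcal{O}(\log d)$. The time $T_\rho$ for generating one copy includes writing its qubits, so $T_\rho=\Omega(\log d)$.

\emph{Preparing the pure state.---}The following is Theorem 1 of \cite{YGWW}, with the probability of error made explicit. We show after the proof that no procedure using copies of $\rho$ can make this probability zero.

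\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$, and let all eigenvalues of $\rho$ lie in $[1/\kappa,1]$. From $\mathcal{O}(\kappa^3/\epsilon^3)$ copies of $\rho$ and in time $\mathcal{O}(T_\rho\kappa^3/\epsilon^3)$, one can create a pure state $|\psi\rangle$ that satisfies $\||\psi\rangle-|\psi_\rho\rangle\|\leq\epsilon$ with probability at least $1-\epsilon/100$.
\end{theorem}

\begin{proof}
We turn each copy into a known random unit vector whose mean is a positive multiple of $|\psi_\rho\rangle$. Take $n=\lceil 6400\,d^3/\epsilon^3\rceil$ copies. Since $1=\tr\rho\geq d/\kappa$, we have $n=\mathcal{O}(\kappa^3/\epsilon^3)$. There are three steps.

1. \emph{Measure.} For each copy, draw $s\in\mathbb{Z}_d$ and $z\in\{1,i\}$ uniformly. Add a qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$ and, controlled on it, shift the copy by $|k\rangle\mapsto|k-s\rangle$. Measure the copy in the computational basis, call the outcome $a$, and put $b=a+s$. Measure the qubit in the basis $(|0\rangle+\omega|1\rangle)/\sqrt2$, $\omega=\pm z$.

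For a pure input $\sum_k u_k|k\rangle$, the outcome has amplitude $(u_a+\bar\omega u_b)/2$. The triple $(a,b,\omega)$ determines the choice $(s,z)$, which has probability $1/(2d)$. By linearity in $\rho$,
\begin{equation}
\Pr(a,b,\omega)=\frac{\rho_{aa}+\rho_{bb}+\omega\rho_{ab}+\bar\omega\rho_{ba}}{8d}.
\end{equation}
Record the unit vector $x=\bar\omega|a\rangle|b\rangle$. Both $\bar\omega$ and $\bar\omega^2$ sum to zero over $\omega\in\{\pm1,\pm i\}$, so its mean is
\begin{equation}
\mu=\E x=\sum_{a,b}\frac{\rho_{ab}}{2d}|a\rangle|b\rangle=\frac{B}{2d}|\psi_\rho\rangle .
\end{equation}

2. \emph{Average.} Let $y$ be the average of the $n$ recorded vectors. They are independent unit vectors, so $\E\|y-\mu\|^2\leq1/n$. Write $y=\|y\|\,|\phi\rangle$, with $|\phi\rangle=|0\rangle|0\rangle$ if $y=0$. The vectors $\|\mu\|\,|\phi\rangle$ and $\mu=\|\mu\|\,|\psi_\rho\rangle$ both lie within $\|y-\mu\|$ of $y$. Hence
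\begin{equation}
\E\||\phi\rangle-|\psi_\rho\rangle\|^2\leq\frac{4}{n\|\mu\|^2}=\frac{16d^2}{nB^2}\leq\frac{16d^3}{n}.
\label{eq:mse}
\end{equation}
By Markov's inequality, $\||\phi\rangle-|\psi_\rho\rangle\|>\epsilon/2$ has probability at most $64d^3/(n\epsilon^2)\leq\epsilon/100$.

3. \emph{Prepare.} We build the known state $|\phi\rangle$ on $q=2\lceil\log_2d\rceil$ qubits, all initially $|0\rangle$. For a $q$-bit string $w$, let $r_w$ be the corresponding entry of $ny$ (zero for unused strings). For shorter strings put $r_w=(|r_{w0}|^2+|r_{w1}|^2)^{1/2}$. Go through the shorter strings with $r_w\neq0$ in order of length. Conditioned on the first qubits reading $w$, rotate the next one by
\begin{equation}
|0\rangle\mapsto(r_{w0}|0\rangle+r_{w1}|1\rangle)/r_w .
\end{equation}
The ratios telescope, so the result is $|\phi\rangle$. There are fewer than $4d^2$ rotations. Computing each to accuracy $\epsilon/(8d^2)$ therefore gives a pure state $|\psi\rangle$ within $\epsilon/2$ of $|\phi\rangle$, as required.

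Measuring the copies and counting how often each triple occurs take time $\mathcal{O}(nT_\rho)$. Each $|r_w|^2$ is an integer at most $n^2$, and each rotation has fewer than $q$ controls. The remaining work thus takes time $d^2\polylog n$, which is $\mathcal{O}(n)$ because $d^3\leq n$. The total is $\mathcal{O}(T_\rho\kappa^3/\epsilon^3)$.
\end{proof}

To see that some probability of error is unavoidable, let $\rho$ and $\rho'$ both satisfy the hypothesis. Then $\rho\geq\rho'/\kappa$ and $\rho'\geq\rho/\kappa$. Each outcome of a procedure is described by a completely positive map on finitely many copies, so its outputs for $\rho$ and $\rho'$ have the same support. A pure state that can be produced from $\rho$ can therefore also be produced from $\rho'$. It cannot be within $\epsilon$ of both targets when they are more than $2\epsilon$ apart.

In the circuit of \cite{YGWW} this randomness appears as mixedness of the output, because the used copies are discarded. If we likewise discard our measurement record, the guarantee becomes unconditional. By convexity and Eq.~\eqref{eq:mse}, the output is then within trace distance $\epsilon/2+4\sqrt{d^3/n}\leq\epsilon$ of the target.

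The eigenvalue hypothesis was used only to obtain $d\leq\kappa$, so the procedure works for every $\rho$ and does not need to know $\kappa$. For a fixed probability of error, Eq.~\eqref{eq:mse} shows that $\mathcal{O}(d^3/\epsilon^2)$ copies suffice.

\emph{Coherent algorithm.---}The proof above keeps $4d^2$ counters, which the time bound of Theorem~\ref{thm:main} easily permits. However, one motivation of \cite{YGWW} is to avoid a classical table of the entries of $\rho$. We add an independent result showing that this too can be done without phase estimation. It combines the weak-interaction estimate of \cite{QPCA}, in the general form of \cite{HME}, with the random stopping time of \cite{BBHT}.

\begin{theorem}\label{thm:coherent}
Let $0<\epsilon<1$, and let $p>0$ be a known lower bound on $\tr\rho^2$; the choice $p=1/d$ is always valid. A state $\tau$ with $\langle\psi_\rho|\tau|\psi_\rho\rangle\geq1-\epsilon^2$ can be created on $\mathcal{O}(\log d)$ qubits, taking $\mathcal{O}(\frac{d}{p\epsilon^2})$ copies of $\rho$ and time $\mathcal{O}(\frac{T_\rho d}{p\epsilon^2})$ in expectation.
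\end{theorem}

\begin{proof}
Let $|\Phi\rangle=\sum_k|k\rangle|k\rangle/\sqrt d$. As in \cite{YGWW}, we use the identity $(\rho\otimes I)|\Phi\rangle=\alpha|\psi_\rho\rangle$, where $\alpha=B/\sqrt d\leq1$. Each copy will rotate $|\Phi\rangle$ slightly towards the target. Put $\alpha_0=\sqrt{p/d}\leq\alpha$, $N=\lceil256/(\alpha_0\epsilon)^2\rceil$ and $\theta=4/(\alpha_0N)\leq1$.

1. Take a flag qubit, two output registers 1 and 2, and a register 3 for the copy. Let $\Pi=|\Phi\rangle\langle\Phi|$ act on registers 1 and 2, let $S$ swap 1 and 3, and set
\begin{equation}
G=|1\rangle\langle0|\otimes S\Pi-|0\rangle\langle1|\otimes\Pi S .
\end{equation}
This is $(|1\rangle\langle0|-|0\rangle\langle1|)\otimes\Pi$ conjugated by the flag-controlled swap. So $\|G\|=1$, and $e^{\theta G}$ consists of two controlled swaps around a rotation of the flag conditioned on $\Pi$. It takes $\mathcal{O}(\log d)$ gates, since a uniform superposition of $d$ basis states, and hence $|\Phi\rangle$, can be prepared with that many \cite{SV}. From $\tr_3[S(I\otimes\rho)]=\rho$ we find that $K=\tr_3[G(I\otimes\rho)]$ equals
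\begin{equation}
K=\alpha\big(|1,\psi_\rho\rangle\langle0,\Phi|-|0,\Phi\rangle\langle1,\psi_\rho|\big).
\end{equation}

2. Apply $e^{\theta G}$ with a fresh copy and discard register 3. This sends a state $\sigma$ to $\tr_3[e^{\theta G}(\sigma\otimes\rho)e^{-\theta G}]$, which agrees with $e^{\theta K}\sigma e^{-\theta K}$ to first order in $\theta$. Both have second derivatives of trace norm at most $4$, so they differ by at most $4\theta^2$ in trace norm. Channels do not increase this difference. Hence $m<N$ repetitions starting from $|0,\Phi\rangle$ produce
\begin{equation}
\cos(m\alpha\theta)|0,\Phi\rangle+\sin(m\alpha\theta)|1,\psi_\rho\rangle
\label{eq:ideal}
\end{equation}
up to trace-norm error $4N\theta^2\leq\epsilon^2/4$. The error changes any probability by at most $\epsilon^2/8$.

3. Choose $m$ uniformly from $\{0,\dots,N-1\}$, make $m$ repetitions, and measure the flag. Summing a geometric series gives
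\begin{equation}
\Big|\sum_{m=0}^{N-1}e^{2im\alpha\theta}\Big|\leq\frac1{\sin\alpha\theta}\leq\frac{2}{\alpha\theta}\leq\frac N2 ,
\end{equation}
so $\sin^2(m\alpha\theta)$ has mean at least $1/4$. The flag therefore reads $1$ with probability at least $1/8$. The event that it reads $1$ and the output is orthogonal to $|\psi_\rho\rangle$ has probability zero in the state \eqref{eq:ideal}, hence at most $\epsilon^2/8$ in the actual state. Conditioned on reading $1$, the output thus has fidelity at least $1-\epsilon^2$. Restarting until this happens takes at most $8N$ copies in expectation, each costing time $\mathcal{O}(T_\rho)$.
\end{proof}

For a state of rank at most $r$, one may take $p=1/r$ and use $\mathcal{O}(rd/\epsilon^2)$ copies. The separate low-rank estimate that follows the theorem in \cite{YGWW}, and the mining speedup derived from it, are not addressed here. Table~\ref{tab:compare} compares the three constructions.

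\begin{table}[b]
\caption{\label{tab:compare}Copies and subroutines used to prepare $|\psi_\rho\rangle$, where $d\leq\kappa$. HS is Hamiltonian simulation from copies, PE is phase estimation, and AA is amplitude amplification.}
\begin{ruledtabular}
\begin{tabular}{lcccc}
Construction & Copies & HS & PE & AA\\ \hline
Ref.~\cite{YGWW} & $\mathcal{O}(\kappa^3/\epsilon^3)$ & yes & yes & yes\\
Theorem~\ref{thm:main} & $\mathcal{O}(d^3/\epsilon^3)$ & no & no & no\\
Theorem~\ref{thm:coherent} & $\mathcal{O}(d^2/\epsilon^2)$ & yes & no & no\\
\end{tabular}
\end{ruledtabular}
\end{table}

\emph{Conclusion.---}The state preparation theorem of \cite{YGWW} follows from the inequality $d\leq\kappa$ and the variance of a sample mean. The procedure measures one copy at a time, never refers to the eigenvectors of $\rho$, and outputs a state that is exactly pure given the measurement record. When a classical table is unwanted, a rotation in a two-dimensional subspace reaches the same target with fewer copies.

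\end{document}
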